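# Optimal Constraint Dropping in the Relaxed Cutting Plane Method for Quadratic Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cutting plane method for convex quadratic semi-infinite programs in $n$ variables. The solver may return any solution of a subproblem with duality gap at most $\Delta$, any constraint violated by more than $\delta$ may be added, and old constraints are dropped. Fang, Lin and Wu proved finite termination under assumptions on multipliers and determinants. We give a new dropping rule that needs no such assumptions and allows every positive semidefinite Hessian. We require only that the problem is feasible, that the first subproblem is bounded below, and that the iterates stay bounded in the subspace along which the objective is constant.

Let $\nu$ be the dimension of this subspace, and let $\Delta$ be a small multiple of $\delta^2$. For $\nu\le1$ the rule keeps at most $n+\nu+1$ constraints. For $\nu\ge2$ it keeps $n+O(\delta^{-(\nu-1)/2})$ constraints and generates $O(\delta^{-(\nu+3)/2})$ cuts. Against arbitrary solvers, no dropping rule has better worst-case exponents (for the second exponent, $n$ is allowed to grow). For fixed $n\ge2$ and every $\Delta\le1$, we determine the worst-case number of constraints that must be kept, up to a constant factor or, in some cases, a logarithm.

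## 1 Introduction

The subject of this paper is the convex quadratic semi-infinite program

$$
(QSIP)\qquad \min\ F(x)=c^Tx+\tfrac12x^TQx\quad\text{s.t.}\quad \phi(x,t)=a(t)^Tx-g(t)\ge0\ \ \forall t\in T,\quad x\ge0 .
$$

Here $x\in R^n$, $Q$ is symmetric positive semidefinite, and $a$ and $g$ are continuous on the compact metric space $T$. Keeping only the constraints indexed by a finite set $U\subset T$ gives the subproblem $(QP_U)$, with dual

$$
(DQP_U)\qquad \max\ \sum_{t\in U}y_tg(t)-\tfrac12x^TQx\quad\text{s.t.}\quad \sum_{t\in U}y_ta(t)\le Qx+c,\quad y\ge0 .
$$

We write $V(\cdot)$ for optimal values. A pair $(x,y)$ is a *$\Delta$-solution* of $(QP_U)$ if $x$ is primal feasible, $(x,y)$ is dual feasible, and the two objective values differ by at most $\Delta$.

The cutting plane method [4, 9] alternates between solving a subproblem and adding a most violated constraint. Its cost can be reduced in three ways:

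(i) accepting any $\Delta$-solution of the subproblem;

(ii) accepting any $t$ with $\phi(x,t)<-\delta$ as the next cut;

(iii) dropping old constraints.

Extending their work on the linear case [17], Fang, Lin and Wu [8] combined all three and dropped every constraint with a zero multiplier. Their Theorem 2.2 gives finite termination for positive definite $Q$, provided that the iterates are bounded and the multiplier of each new cut stays above a fixed positive number. The proof also uses that the gaps tend to zero. Their Theorem 2.3 treats semidefinite $Q$. It further requires uniform lower bounds on all positive multipliers, on the dual slacks of the zero variables, and on a determinant formed from the retained constraints.

For (iii), the classical results are those of Topkis [15] and of Eaves and Zangwill [7]. Dropping cuts only after sufficient progress, as in [7], is safe, but cuts accumulate while progress is awaited. Zhang, Wu and López [18] proved finite termination of an exchange method with exact subproblem solutions, under strict convexity or further regularity conditions. Oustry and Cerulli [13] obtained an $O(1/k)$ rate with bounded memory for strongly convex objectives, exact subproblem solutions and nearly most violated cuts. Schmid and Poursanidis [14] combined (i) and (iii) for strictly convex objectives and summable errors.

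Other methods handle degeneracy by controlling the trial point. They use chains of auxiliary problems [11], regularization [3, 12], projections onto level sets [10], or volumetric centers [16]. Several of them need only $O(n)$ constraints. They do not cover the situation of [8], where the subproblem is unchanged and the solver may return any of its approximate solutions.

We stay in that situation and ask how many constraints must be kept. The answer depends on

$$
N=\{z: Qz=0,\ c^Tz=0\},\qquad \nu=\dim N,\qquad r=\operatorname{rank}Q,\qquad \chi=n-\nu-r\in\{0,1\}.
$$

Assume that $(QSIP)$ is feasible, that the first subproblem is bounded below, and that the projections of the iterates onto $N$ are bounded. We prove the following for a new dropping rule.

1. Let $\Delta$ be a small multiple of $\delta^2$. If $\nu\le1$, the method stops and keeps at most $n+\nu+1$ constraints. If $\nu\ge2$, it keeps $n+O(\delta^{-(\nu-1)/2})$ constraints and stops after $O(\delta^{-(\nu+3)/2})$ cuts, or $O(\delta^{-(\nu+1)/2})$ cuts when $Q=0$. The constants depend on $\nu$ and on bounds for the data, but not otherwise on $n$.

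2. For $\nu\ge2$, each of these exponents is optimal in the worst case among all dropping rules, even when the solver is exact. For $(\nu+3)/2$ we let $n$ grow with $1/\delta$. In particular, a number of constraints independent of $\delta$ suffices for all problems with a given $\nu$ if and only if $\nu\le1$.

3. For fixed $n\ge2$, the method stops for every $\Delta\in(0,1]$. The number of constraints that is necessary in the worst case, and sufficient, has order
$$
\delta^{-(\nu-1)/2}\Big(1+\frac{\sqrt\Delta}{\delta}\Big)^{r/2}\Big(1+\frac{\Delta}{\delta}\Big)^{\chi/2}\ \text{ if }\nu\ge2,\qquad
\Big(1+\frac{\sqrt\Delta}{\delta}\Big)^{(n-1)/2}\ \text{ if }Q\text{ is positive definite}.
$$
In the remaining cases our bounds agree up to a factor $O(1+\log(1/\delta))$.

The rule gives each cut a label, computed from the iterate and the normal of the cut. A new cut replaces the old cut with the same label. The labels adapt Dudley's approximation of convex bodies [6], from which the exponent $(\nu-1)/2$ comes. Related constructions are used for coresets and streaming convex hulls [1, 5], and bounds for thin bodies are given in [2]. Our contribution is the replacement rule with its termination proof, and the resulting sharp dependence on the objective and on the solver's accuracy.

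Section 2 states the scheme and proves the upper bounds. Section 3 extends them to infeasible solvers and nonlinear constraints. Section 4 gives the lower bounds, and Section 5 concludes.

## 2 Dropping Scheme and Convergence Proof

Let $\delta,\Delta\in(0,1]$. We write $|\cdot|$ for the Euclidean norm and put $|z|_Q=(z^TQz)^{1/2}$. Let $P$ be the orthogonal projection onto $N$, let $P^\perp=I-P$, and let $L\ge1$ bound $|a(t)|$ on $T$. Throughout this section we assume:

**(H1)** $(QSIP)$ has a feasible point $\bar x$, and $V(QP_{T_1})>-\infty$ for the initial finite set $T_1$, which may be empty.

**(H2)** There is $D$ such that $|Px^k|\le D$ for all iterates $x^k$.

Assumption (H2) is weaker than boundedness of the iterates, and it is vacuous when $\nu=0$.

Given a $\Delta$-solution $(x^k,y^k)$, let $d_k$ be its dual value and put $\gamma_k=Qx^k+c$. Consider the linear program

$$
\max\Big\{\sum_t y_tg(t):\ \sum_t y_ta(t)=\sum_t y^k_ta(t),\ y\ge0\Big\},\tag{1}
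$$

where $t$ runs over the support of $y^k$. It is feasible, and its value is at most $\sum_t y_t^ka(t)^T\bar x$. Hence it has an optimal solution with at most $n$ positive components. Let $E_k$ be the support of such a solution.

**Dropping Scheme for QSIP**

Step 0: Start with $k=1$, the set $T_1$, and an empty table.

Step 1: Obtain any $\Delta$-solution $(x^k,y^k)$ of $(QP_{T_k})$.

Step 2: If $k=1$ or $d_k\ge d_\kappa+\Delta$, call iteration $k$ *serious* and set $\kappa=k$.

Step 3: Obtain any $t_k\in T$ with $\phi(x^k,t_k)<-\delta$. If there is none, output $x^k$ and stop.

Step 4: Compute the label of $t_k$. Store $t_k$ in the table under this label, deleting the previous entry with that label.

Step 5: Let $T_{k+1}$ consist of $E_\kappa$ and the entries of the table. Increase $k$ by one and return to Step 1.

The labels are specified in the theorems. We write $\kappa(k)$ for the last serious iteration not later than $k$. Iterations with the same $\kappa(k)$ form a *phase*. A solver that is more accurate than $\Delta$ is of course allowed.

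The first lemma is an inequality form of [8, Lemma 2.1].

**Lemma 2.1** *Let $\ell_k(x)=F(x)-\frac12|x-x^k|_Q^2$. If $x\ge0$ satisfies the constraints in $E_k$, then $\ell_k(x)\ge d_k$.*

**Proof**: We have $\ell_k(x)=\gamma_k^Tx-\frac12|x^k|_Q^2$. Let $y$ be the solution of (1) that defines $E_k$. By dual feasibility,
$$
\gamma_k^Tx\ge\sum_t y_ta(t)^Tx\ge\sum_t y_tg(t)\ge\sum_t y_t^kg(t).\qquad\square
$$

Every subproblem is therefore feasible and bounded below. Such a quadratic program has an optimal primal-dual pair, so Step 1 can always be carried out.

We need some constants. Let $c_0$ be the projection of $c$ onto $\ker Q$, which is nonzero exactly when $\chi=1$. If $r\ge1$, let $\sigma$ be the least positive eigenvalue of $Q$. Put

$$
G=F(\bar x)-V(QP_{T_1})+1,\qquad \Gamma=|Q\bar x+c|+\sqrt{2\|Q\|G},
$$

$$
K_2=\begin{cases}1/|c_0|,&\chi=1,\\0,&\chi=0,\end{cases}\qquad
K_1=\begin{cases}(1+\Gamma K_2)/\sqrt\sigma,&r\ge1,\\0,&r=0,\end{cases}\qquad
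\rho=2K_1\sqrt\Delta+2K_2\Delta .
$$

By *the data bounds* we mean upper bounds for $L,D,G,\Gamma,\|Q\|,K_1,K_2$. Let $W_k$ be the sum of $|P^\perp(x^{\kappa'}-x^\kappa)|$ over all pairs of consecutive serious iterations $\kappa<\kappa'\le k$.

**Lemma 2.2** *The following hold in every run, for any choice of labels.*

*(a) There are at most $1+G/\Delta$ serious iterations, and $|\gamma_\kappa|\le\Gamma$ for each of them.*

*(b) If $\kappa=\kappa(k)$, then*
$$
|x^k-x^\kappa|_Q\le2\sqrt\Delta,\qquad|\gamma_\kappa^T(x^k-x^\kappa)|\le2\Delta,\qquad|P^\perp(x^k-x^\kappa)|\le\rho .
$$

*(c) $W_k\le 2G(K_1/\sqrt\Delta+K_2)$ for all $k$.*

**Proof**: We have $d_1\ge V(QP_{T_1})-1$, so $F(\bar x)-d_1\le G$. For serious $\kappa$, Lemma 2.1 applied to $\bar x$ gives
$$
(d_\kappa-d_1)+\tfrac12|\bar x-x^\kappa|_Q^2\le G .
$$
Each serious iteration after the first raises $d_\kappa$ by at least $\Delta$. Also $|Qz|\le\|Q\|^{1/2}|z|_Q$ for all $z$. This proves (a).

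Next we show that, for every $z$ and every serious $\kappa$,
$$
|P^\perp z|\le K_1|z|_Q+K_2|\gamma_\kappa^Tz|.\tag{2}
$$
Write $P^\perp z=z_R+z_0$, with $z_R$ in the range of $Q$ and $z_0$ a multiple of $c_0$. If $r\ge1$, then $|z_R|\le|z|_Q/\sqrt\sigma$. Since $\gamma_\kappa\perp N$, we have $\gamma_\kappa^Tz=\gamma_\kappa^Tz_R+c_0^Tz_0$. Hence $|z_0|\le K_2(|\gamma_\kappa^Tz|+\Gamma|z_R|)$, and (2) follows.

Now let $k$ belong to the phase of $\kappa$, or be the next serious iteration. Put $h=\max(d_k-d_\kappa,0)+\Delta$. Both $x^k$ and $x^\kappa$ satisfy the constraints in $E_\kappa$, and both have objective value at most $d_\kappa+h$. By Lemma 2.1, $\ell_\kappa(x^k)$ and $\ell_\kappa(x^\kappa)$ lie in $[d_\kappa,d_\kappa+h]$. Consequently
$$
\tfrac12|x^k-x^\kappa|_Q^2=F(x^k)-\ell_\kappa(x^k)\le h,\qquad|\gamma_\kappa^T(x^k-x^\kappa)|\le h.\tag{3}
$$
Within the phase $h\le2\Delta$, so (2) and (3) give (b).

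If $k$ is the next serious iteration, then $2\Delta\le h\le2(d_k-d_\kappa)$. In particular $\sqrt{2h}\le h/\sqrt\Delta$. By (2) and (3),
$$
|P^\perp(x^k-x^\kappa)|\le2(d_k-d_\kappa)(K_1/\sqrt\Delta+K_2).
$$
Summation gives (c). $\square$

Suppose that $k<k'$ are consecutive uses of one label. The cut $t_k$ is not deleted before Step 4 of iteration $k'$, so $x^{k'}$ satisfies it. Hence

$$
a(t_k)^T(x^{k'}-x^k)>\delta.\tag{4}
$$

We first consider accurate solvers, by which we mean that

$$
\rho\le\delta/(8L).\tag{5}
$$

With $\theta=(16L(1+K_1+K_2))^{-2}$, condition (5) holds for $\Delta=\theta\delta^2$. If $Q=0$, it also holds for $\Delta=\theta\delta$. We begin with the case in which very few labels are needed.

**Theorem 2.3** *Assume (H1), (H2), (5) and $\nu\le1$. If $\nu=0$, give all cuts the same label. If $N$ is spanned by a unit vector $u$, label $t_k$ by the sign of $u^Ta(t_k)$, counting zero as positive. Then $|T_k|\le n+\nu+1$ for $k\ge2$. The scheme stops after at most $1+G/\Delta$ cuts if $\nu=0$, and after at most $(1+G/\Delta)(2+6LD/\delta)$ cuts if $\nu=1$.*

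**Proof**: The table has at most $\nu+1$ entries, and $|E_\kappa|\le n$. Let $k<k'$ be consecutive uses of a label within one phase. By (4), (5) and Lemma 2.2(b),
$$
a(t_k)^TP(x^{k'}-x^k)>\delta-2L\rho\ge3\delta/4 .
$$
For $\nu=0$ this is impossible, so each phase generates at most one cut. For $\nu=1$, the number $u^Tx^k\in[-D,D]$ moves by more than $3\delta/(4L)$ in the direction given by the label. Each label is therefore used at most $1+3LD/\delta$ times in a phase. Lemma 2.2(a) completes the proof. $\square$

For the general case we need finer labels. Fix $q\ge2$ and scales $1\ge s_1\ge\dots\ge s_q>0$, and put $\varepsilon=\delta/4$. We define the label of a pair $(\xi,b)\in R^q\times R^q$, where $\xi$ represents a point and $b$ a normal vector.

- If $\|b\|_\infty\le\varepsilon$, set $j=0$, $w=1$, $\omega=0$, and $\mu_i=\varepsilon$ for all $i$.
- Otherwise, let $j$ be the least index with $|b_j|=\|b\|_\infty$. Let $\lambda$ be the number of the form $2^l\varepsilon$, $l\ge1$, with $\lambda/2<|b_j|\le\lambda$. Set $w=\lambda/|b_j|$, $\omega=wb_j=\pm\lambda$, and $\mu_i=\min(\lambda,s_i)$.

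In both cases $1\le w<2$. For $i\in\{1,\dots,q\}\setminus\{j\}$, let $z_i$ be an integer multiple of $\sqrt{8\varepsilon/(q\mu_i)}$ nearest to
$$
z_i^*=\xi_i-wb_i/\mu_i .
$$
The *label* of $(\xi,b)$ is $(j,\omega,(z_i)_{i\ne j})$. It determines the numbers $\mu_i$, and hence the function

$$
\pi(\xi')=\omega\xi'_j+\tfrac12\sum_{i\ne j}\mu_i(\xi'_i-z_i)^2 ,
$$

where the first term is omitted if $j=0$. Finally, put

$$
H_i=1+\frac{s_i}{\delta},\qquad m=\prod_{i=2}^qH_i^{1/2},\qquad \Lambda=1+\log\frac{H_1}{H_2}.\tag{6}
$$

**Lemma 2.4** *(a) If $\pi$ belongs to the label of $(\xi,b)$, then*
$$
\pi(\xi')-\pi(\xi)\ge w\,b^T(\xi'-\xi)-\delta/4\qquad\text{for all }\xi'.
$$

*(b) Let $M\ge1$. The pairs with*
$$
|\xi_i|\le M,\qquad|b_i|\le Ms_i,\qquad i=1,\dots,q,\tag{7}
$$
*have at most $C\Lambda m$ different labels. For each of these labels, $|\pi|\le C$ on $[-M,M]^q$. Here $C$ depends only on $q$ and $M$.*

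**Proof**: (a) Let $p=\xi'-\xi$. Since $wb_i=\mu_i(\xi_i-z_i^*)$ for $i\neq j$,
$$
\pi(\xi')-\pi(\xi)-wb^Tp=\sum_{i\ne j}\mu_i\Big((z_i^*-z_i)p_i+\tfrac12p_i^2\Big)\ge-\tfrac12\sum_{i\ne j}\mu_i(z_i^*-z_i)^2\ge-\varepsilon .
$$

(b) We let $C$ change from line to line. If $j\ge1$, then $w|b_i|\le\lambda$ and $w|b_i|\le2Ms_i$, so $w|b_i|\le2M\mu_i$. The last inequality also holds if $j=0$. Thus $|z_i^*|\le3M$. As $z_i$ is at least as close to $z_i^*$ as $0$ is, $|z_i|\le6M$. Together with $|\omega|\le2M$ and $\mu_i\le1$, this bounds $\pi$.

It also shows that, for fixed $j$ and $\omega$, there are at most $C\prod_{i\ne j}(1+\mu_i/\delta)^{1/2}$ labels. For $j=0$ this is a constant. For $j\ge1$ we must sum over the admissible values $\lambda\le2Ms_j$. These form a geometric progression starting at $\delta/2$, so
$$
\sum_{\lambda\le A}(1+\lambda/\delta)^{1/2}\le C(1+A/\delta)^{1/2}\qquad\text{for every }A>0.\tag{8}
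$$

If $j\ge2$, use $\mu_1\le\lambda$, and $\mu_i\le s_i$ for the other indices. By (8) the sum is at most
$$
CH_j^{1/2}\prod_{i\ne1,j}H_i^{1/2}=Cm .
$$

If $j=1$, use $\mu_i\le s_i$ for $i\ge3$. By $\mu_2\le\lambda$ and (8), the values $\lambda\le s_2+\delta$ contribute at most $Cm$ in total. There are at most $C\Lambda$ values of $\lambda$ in $(s_2+\delta,2Ms_1]$, and each contributes at most $Cm$ because $\mu_2\le s_2$. $\square$

Part (a) says that any point satisfying a cut has a larger value of $\pi$ than the point at which the cut was generated. This is why only the latest cut with each label has to be kept. The next lemma allows for the movement of the iterates outside $N$.

**Lemma 2.5** *Let $t_k$ be labeled by a pair $(\xi^k,b^k)$ that satisfies (7). Suppose that, for some $K\ge0$ and all consecutive uses $k<k'$ of a label,*
$$
(b^k)^T(\xi^{k'}-\xi^k)\ge3\delta/4-K(W_{k'}-W_k).\tag{9}
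$$
*Then the table never has more than $C\Lambda m$ entries, and at most $C\Lambda m(1+K\sup_kW_k)/\delta$ cuts are generated. Here $C$ depends only on $q$ and $M$.*

**Proof**: Fix a label and its function $\pi$. By Lemma 2.4(a), (9) and $1\le w<2$,
$$
\pi(\xi^{k'})-\pi(\xi^k)\ge\delta/2-2K(W_{k'}-W_k).
$$
Both sides telescope over the successive uses of the label. Since $|\pi|\le C$, the label is used at most $1+(4C+4K\sup_kW_k)/\delta$ times. Now apply Lemma 2.4(b). $\square$

We can now prove the two main theorems. Let $u_1,\dots,u_\nu$ be an orthonormal basis of $N$.

**Theorem 2.6** *Assume (H1), (H2), (5) and $\nu\ge2$. Take $q=\nu$ and $s_1=\dots=s_\nu=1$, and label $t_k$ by the pair*
$$
\xi_i^k=u_i^Tx^k,\qquad b_i^k=u_i^Ta(t_k).
$$
*Then*
$$
|T_k|\le n+C\delta^{-(\nu-1)/2}\qquad(k\ge2),
$$
*and the scheme stops after at most $C\delta^{-(\nu+1)/2}(1+K_1/\sqrt\Delta)$ cuts. The constant $C$ depends only on $\nu$ and the data bounds. In particular, the number of cuts is $O(\delta^{-(\nu+3)/2})$ for $\Delta=\theta\delta^2$, and $O(\delta^{-(\nu+1)/2})$ if $Q=0$.*

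**Proof**: Condition (7) holds with $M=\max(D,L)$. We have $\Lambda=1$ and $m\le(2/\delta)^{(\nu-1)/2}$. For $k<k'$, Lemma 2.2(b) and the triangle inequality give
$$
|P^\perp(x^{k'}-x^k)|\le2\rho+W_{k'}-W_k .
$$
For consecutive uses of a label, (4) and (5) therefore give
$$
(b^k)^T(\xi^{k'}-\xi^k)=a(t_k)^TP(x^{k'}-x^k)>3\delta/4-L(W_{k'}-W_k).
$$
Apply Lemma 2.5 with $K=L$, and then Lemma 2.2(c). $\square$

If (5) fails, the directions outside $N$ must enter the label too. By Lemma 2.2(b), the iterates of a phase lie in a box whose side lengths have the orders

$$
(s_1,\dots,s_n)=(\underbrace{1,\dots,1}_{\nu},\ \underbrace{\sqrt\Delta,\dots,\sqrt\Delta}_{r},\ \underbrace{\Delta}_{\chi}).\tag{10}
$$

Let $p_1,\dots,p_r$ be an orthonormal basis of the range of $Q$. For serious $\kappa$, let $B_\kappa$ be the $n\times n$ matrix with columns

$$
u_i\ \ (i\le\nu),\qquad\sqrt\Delta\,\big(p_i-K_2^2(\gamma_\kappa^Tp_i)\,c_0\big)\ \ (i\le r),\qquad\Delta K_2^2c_0\ \ (\text{if }\chi=1).
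$$

For $\kappa=\kappa(k)$, put $b^k=B_\kappa^Ta(t_k)$, and let $\xi^k$ have the components

$$
u_i^Tx^k\ \ (i\le\nu),\qquad \frac{p_i^T(x^k-x^\kappa)}{\sqrt\Delta}\ \ (i\le r),\qquad\frac{\gamma_\kappa^T(x^k-x^\kappa)}{\Delta}\ \ (\text{if }\chi=1).
$$

**Theorem 2.7** *Assume (H1), (H2) and $n\ge2$, and let $\delta,\Delta\in(0,1]$ be arbitrary. Take $q=n$ with the scales (10), label $t_k$ by the pair $(\xi^k,b^k)$ just defined, and let $m$ and $\Lambda$ be given by (6). Then*
$$
|T_k|\le C\Lambda m\qquad(k\ge2),
$$
*and the scheme stops after at most $C\Lambda m\,\delta^{-1}(1+K_1/\sqrt\Delta)$ cuts. The constant $C$ depends only on $n$ and the data bounds. If $\nu\ge2$, or if $\nu=0$ and $r\ge2$, then $\Lambda=1$.*

**Proof**: By (H2) and Lemma 2.2(b), the three kinds of components of $\xi^k$ are bounded by $D$, $2K_1$ and $2$. By Lemma 2.2(a), those of $b^k$ are bounded by $L$, $L(1+\Gamma K_2)\sqrt\Delta$ and $LK_2\Delta$. So (7) holds with an $M$ that depends only on the data bounds.

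For $\kappa=\kappa(k)$ we have
$$
x^k=P^\perp x^\kappa+B_\kappa\xi^k .
$$
Indeed, using $\gamma_\kappa\perp N$ and $\gamma_\kappa^Tc_0=|c_0|^2$, one sees that both sides have the same inner product with each $u_i$, with each $p_i$, and, if $\chi=1$, with $\gamma_\kappa$. These vectors form a basis of $R^n$.

Hence, for $k<k'$ and $\kappa'=\kappa(k')$,
$$
x^{k'}-x^k=B_\kappa(\xi^{k'}-\xi^k)+P^\perp(x^{\kappa'}-x^\kappa)+(B_{\kappa'}-B_\kappa)\xi^{k'} .
$$
The middle term has norm at most $W_{k'}-W_k$. Since $Q=QP^\perp$,
$$
\|B_{\kappa'}-B_\kappa\|\le K_2|\gamma_{\kappa'}-\gamma_\kappa|\le K_2\|Q\|(W_{k'}-W_k).
$$
Thus (4) implies (9) with $K=L(1+K_2\|Q\|\sqrt n\,M)$. Apply Lemmas 2.5 and 2.2(c). The at most $n$ elements of $E_\kappa$ are absorbed into $C$, because $\Lambda m\ge1$. In the two cases named last, $s_1=s_2$. $\square$

We add two comments.

(1) The labels do not use the data bounds. In Theorem 2.7 they are computed from $Q$, $c$, $\delta$, $\Delta$ and the current quantities alone. Only occupied labels need to be stored.

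(2) For small $\Delta$, the termination theorems of [8] are contained in this analysis. One may replace $E_\kappa$ by the whole support of $y^\kappa$, and empty the table in Step 2 of each serious iteration. The proofs then apply to each phase separately, so the scheme still stops. If every iteration is serious, this variant uses exactly the dropping rule of [8].

For positive definite $Q$ and under (5), every iteration is serious. Otherwise two successive iterates would lie within $\rho<\delta/L$ of each other, although the second satisfies the cut made at the first.

The same is true, for small $\Delta$, under the assumptions of [8, Theorem 2.3]. To see this, let $\zeta^k=\gamma_k-\sum_ty_t^ka(t)$ be the dual slack. Then
$$
F(x)-d_k=\tfrac12|x-x^k|_Q^2+\sum_ty^k_t\phi(x,t)+(\zeta^k)^Tx .
$$
If $k$ is serious and $k+1$ is not, each term on the right lies in $[0,2\Delta]$ at both $x^k$ and $x^{k+1}$. Put $z=x^{k+1}-x^k$. The assumed bounds on multipliers and slacks give $a(t)^Tz=O(\Delta)$ when $y_t^k>0$, and $z_j=O(\Delta)$ when $x^k_j=0$. The determinant assumption and Cramer's rule then give $|z|=O(\Delta)$, which contradicts $|z|>\delta/L$.

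It remains to assess the output.

**Theorem 2.8** *Let $x^k$ be the output and let $V=V(QSIP)$. Then $\phi(x^k,t)\ge-\delta$ on $T$, and $F(x^k)\le V+\Delta$. If some $x^\circ\ge0$ satisfies $\phi(x^\circ,t)\ge\tau>0$ on $T$, then also*
$$
F(x^k)\ge V-\delta\,(F(x^\circ)-V)/\tau .
$$

**Proof**: The first claim is the stopping test. Lemma 2.1 gives $d_k\le V$, and hence the second. For the third, the point $(\tau x^k+\delta x^\circ)/(\tau+\delta)$ is feasible. By convexity, $(\tau+\delta)V\le\tau F(x^k)+\delta F(x^\circ)$. $\square$

## 3 Flexibility of the Dropping Scheme

An infeasible-start solver returns pairs that satisfy the primal and dual constraints only approximately. Such solvers were considered in [8, Section 3], where no error estimate for the output was obtained. With the following residual tests, termination and the error estimate both carry over.

Fix $\eta\in[0,\delta/2]$ and $R>0$. In Step 1, accept any $x^k\ge0$, $y^k\ge0$ and $\epsilon_k\ge0$ such that

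$$
\phi(x^k,t)\ge-\eta\ \ (t\in T_k),\qquad\sum_ty_t^ka(t)\le\gamma_k+\epsilon_k(1,\dots,1)^T,\qquad F(x^k)-\tilde d_k\le\Delta,\tag{11}
$$

where
$$
\tilde d_k=d_k-\eta\sum_ty_t^k-\epsilon_kR .
$$
Use $\tilde d_k$ in Step 2, and use $g-\eta$ in (1).

**Theorem 3.1** *Consider a run whose answers satisfy (11). Suppose that a feasible point $\bar x$ and all iterates have $\ell_1$-norm at most $R$. Then Theorems 2.3, 2.6 and 2.7 hold with $G=F(\bar x)-\tilde d_1$, and with $\delta/2$ in place of $\delta$ in (5), in the labels and in the bounds. If $(QSIP)$ has an optimal solution of $\ell_1$-norm at most $R$, then Theorem 2.8 holds as stated.*

**Proof**: Replace $g$ by $g-\eta$. Then $\bar x$ is feasible, each $x^k$ is feasible for its subproblem, and each cut is violated by more than $\delta/2$.

Let $x\ge0$, with $\|x\|_1\le R$, satisfy the shifted constraints in $E_k$. The proof of Lemma 2.1 now gives
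$$
\gamma_k^Tx\ge\sum_ty_t^k(g(t)-\eta)-\epsilon_kR ,
$$
that is, $\ell_k(x)\ge\tilde d_k$. The termination proofs apply Lemma 2.1 only to $\bar x$ and to iterates, and they use $G$ only through $F(\bar x)-d_1\le G$. They therefore remain valid with $\tilde d_k$ in place of $d_k$.

Applying the same inequality to the optimal solution gives $F(x^k)\le\tilde d_k+\Delta\le V+\Delta$. The lower estimate in Theorem 2.8 uses only $x^k\ge0$ and the stopping test. $\square$

The labels also apply to nonlinear constraints. If all $n$ coordinates are given scale one, nothing has to be assumed about the objective.

**Theorem 3.2** *Let $n\ge2$ and $X\subset\{x:|x|\le D\}$. Let each $\phi(\cdot,t)$ be concave on $R^n$, with supergradients of norm at most $L$ on $X$. Suppose that Step 1 returns any point of $X$ satisfying the constraints in $T_k$, and that $T_{k+1}$ is the table. Label $t_k$ by $(x^k,b^k)$, with all scales equal to one, where $b^k$ is a supergradient of $\phi(\cdot,t_k)$ at $x^k$. Then the table has $O(\delta^{-(n-1)/2})$ entries, and the scheme stops after $O(\delta^{-(n+1)/2})$ cuts. The constants depend only on $n$, $D$ and $L$.*

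**Proof**: For consecutive uses of a label,
$$
0\le\phi(x^{k'},t_k)\le\phi(x^k,t_k)+(b^k)^T(x^{k'}-x^k).
$$
So (9) holds with $K=0$, and the proof of Lemma 2.5 applies. $\square$

## 4 Worst-Case Examples

We first show that the number of constraints cannot be reduced. The argument is the usual separation of caps on a curved surface. It applies to every method that solves subproblems $(QP_U)$ and tests the solver's answer, even one that knows the problem and chooses $U\subset T$ freely.

**Theorem 4.1** *Let $n=\nu+r+\chi\ge2$, $\chi\in\{0,1\}$ and $\Delta\in[0,1]$. Define $s_i$ by (10) and $m$ by (6), and put $\beta=1/(2n^2)$. There is a problem with these values of $\nu,r,\chi$, and with data bounds depending only on $n$, that has the following property. If $0<\delta\le\beta s_1/2$ and*
$$
|U|<(1+8/\beta)^{-(n-1)/2}\,m ,
$$
*then $(QP_U)$ has a $\Delta$-solution $(x,y)$ such that $|x|\le1$ and $\phi(x,t)=-2\delta$ for some $t\in T$.*

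For $\delta>\beta s_1/2$, the quantity $m$ is bounded by a constant depending only on $n$, so nothing is lost by the restriction on $\delta$.

**Proof**: Take
$$
F(x)=\tfrac12\sum_{i=\nu+1}^{\nu+r}x_i^2+\chi x_n .
$$
For $t=(t_2,\dots,t_n)\in T=[0,1]^{n-1}$, let
$$
\phi(x,t)=x_1-\beta s_1-\sum_{i=2}^n(2t_ix_i-\beta s_it_i^2).
$$
The point $\bar x=(\beta s_1,0,\dots,0)$ is feasible, and $F\ge0$ for $x\ge0$. We have $G\le2$ and $|a(t)|\le2\sqrt n$, and the nonzero ones among $\|Q\|$, $\sigma$, $|c_0|$ equal one.

For $z\in T$ define $x(z)$ by
$$
x_i(z)=\beta s_iz_i\quad(i\ge2),\qquad x_1(z)=\beta s_1+\beta\sum_{i\ge2}s_iz_i^2-2\delta .
$$
Then $0\le x_i(z)\le s_i/(2n)$ for all $i$, and
$$
\phi(x(z),t)=\beta\sum_{i\ge2}s_i(z_i-t_i)^2-2\delta.\tag{12}
$$
The pair $(x(z),0)$ is dual feasible for every $U$, because $Qx(z)+c\ge0$. Its gap is
$$
x(z)^TQx(z)+c^Tx(z)\le\frac{r\Delta}{4n^2}+\frac{\Delta}{2n}\le\Delta .
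$$
So it is a $\Delta$-solution whenever $x(z)$ satisfies the constraints in $U$.

Let each $z_i$ run through the multiples of $h_i=\sqrt{8\delta/(\beta s_i)}$ in $[0,1]$, with $z_i=0$ if $s_i=0$. The number of these grid points is at least
$$
\prod_{i\ge2}\max\Big(1,\frac{\beta s_i}{8\delta}\Big)^{1/2}\ge(1+8/\beta)^{-(n-1)/2}m>|U| .
$$
By (12), $x(z)$ can violate constraint $t$ only if $|z_i-t_i|<h_i/2$ whenever $s_i>0$. Each constraint therefore excludes at most one grid point. Some $x(z)$ is thus feasible for $(QP_U)$, and $\phi(x(z),z)=-2\delta$. $\square$

Theorem 2.7 is therefore sharp in the number of constraints, up to a constant times $\Lambda$.

For $\nu\ge2$, apply the construction with $n=\nu$. Then append any number of variables that occur only in the objective, as above, and set them to zero. The answers are exact, and order $\delta^{-(\nu-1)/2}$ constraints are needed, with a constant depending only on $\nu$. This matches Theorem 2.6. It also shows that the rule of [8] can fail to stop when its nondegeneracy assumptions are removed, whatever tolerances are used.

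The difficulty is not only one of ties between optimal solutions. For positive definite $Q$ every subproblem has a unique minimizer, yet with $\Delta=\delta$ order $\delta^{-(n-1)/4}$ constraints are needed.

Next we show that keeping more constraints would not improve the worst-case number of cuts in Theorem 2.6.

**Theorem 4.2** *Let $\nu\ge2$ and $\delta\le1/2$. Consider any dropping rule with $T_1=\emptyset$ and $T_{k+1}\subset T_k\cup\{t_k\}$. There are problems with this value of $\nu$, and with data bounds depending only on $\nu$, on which exact answers and admissible cuts can force at least*

*(a) $\frac12(2\delta)^{-(\nu+1)/2}$ cuts, with $Q=0$;*

*(b) $\frac1{8\delta^2}(2\delta)^{-(\nu-1)/2}$ cuts, with $r=\lfloor1/(4\delta^2)\rfloor$.*

**Proof**: For $u\in R^\nu$ and $t=(t_2,\dots,t_\nu)\in[0,1]^{\nu-1}$, put
$$
\psi(u,t)=u_1-\sum_{i\ge2}(2t_iu_i-t_i^2).
$$
Let $Z$ be the grid of spacing $\sqrt{2\delta}$ in $[0,1]^{\nu-1}$, so that $|Z|\ge(2\delta)^{-(\nu-1)/2}$. The points $u(z)=(|z|^2,z)$ satisfy $\psi(u(z),t)=|z-t|^2$. We write $e_i$ for unit vectors.

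(a) Take $F=0$ and the constraints $\psi(u,t)\ge\tau$, indexed by $(t,\tau)\in[0,1]^\nu$. The point $e_1$ is feasible. For $l=1,\dots,\lfloor1/(2\delta)\rfloor$, and for each $z\in Z$ in turn, return $u(z)+2\delta(l-1)e_1$ with zero multipliers, and the cut $(z,2\delta l)$. This point satisfies all earlier cuts and violates the new one by $2\delta$. Since $\lfloor1/(2\delta)\rfloor\ge1/(4\delta)$, the bound follows. One may append a variable with cost one, held at zero, to obtain $c\ne0$.

(b) Take variables $(u,v)\in R^\nu\times R^r$, the objective $F=\frac12|v|^2$, and the constraints
$$
v_l\ge2\delta,\qquad\psi(u,t)+v_l\ge2\delta\qquad(l=1,\dots,r,\ \ t\in[0,1]^{\nu-1}).
$$
The point $u=2\delta e_1$, $v=(2\delta,\dots,2\delta)$ is feasible, with $|v|\le1$. The data bounds therefore depend only on $\nu$.

The run has stages $l=1,\dots,r$. In stage $l$, return $v=2\delta(e_1+\dots+e_{l-1})$, with multiplier $2\delta$ on each of the first $l-1$ lower bounds and zero elsewhere. For each $z\in Z$ in turn, return $u=u(z)$ and the cut $\psi(u,z)+v_l\ge2\delta$. End the stage with $u=2\delta e_1$ and the cut $v_l\ge2\delta$. Each answer satisfies all earlier cuts, has gap zero, and violates the new cut by $2\delta$.

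These answers require the first $l-1$ lower bounds to be present. Whenever one of them has been dropped, interrupt the stage. Return $u=2\delta e_1$, with $v_i=2\delta$ for the bounds that are present and $v_i=0$ otherwise, and offer a missing bound as the cut. With multiplier $2\delta$ on each bound present, this answer is also exact. Interruptions only lengthen the run, so there are at least $r|Z|$ cuts. Finally, $r\ge1/(8\delta^2)$. $\square$

The lower bounds $v_l\ge2\delta$ alone force $r$ cuts. Hence the count $O(\delta^{-2})$ given by Theorem 2.3 for $\nu=0$ and $\Delta=\theta\delta^2$ is also optimal when $n$ may grow.

Finally, (H2) cannot simply be omitted, even if no cut is ever dropped. Take $n=2$, $F=0$, $T=[0,1]$, and
$$
\phi(x,t)=t^2x_1-2tx_2+1 .
$$
Let $x^k=(16^k/2,\,4^k)$ and $t_k=4^{-k}$. Then $\phi(x^k,t_k)=-1/2$, while $\phi(x^k,t_j)\ge1$ for $j<k$. For $\delta<1/2$ this run never stops.

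## 5 Concluding Remarks

1. Under (H1) and (H2), the three relaxations can be combined for every convex quadratic objective, without assumptions on multipliers or determinants. The number of constraints that must be kept is governed by the directions along which the objective is constant and by the accuracy of the solver.

2. The lower bounds concern solvers that may return any $\Delta$-solution. They do not apply to methods that regularize the subproblem or select a particular solution. They show what is lost in the worst case when that control is given up.

3. Some gaps remain. If $\nu=1$, or if $\nu=0$ and $r=\chi=1$, Theorems 2.7 and 4.1 differ by the factor $\Lambda$. We also have not shown that the cut counts are optimal for $\nu=1$, for inaccurate solvers, or for fixed $n$ with $Q\ne0$.

## References

[1] P. K. Agarwal, S. Har-Peled, and K. R. Varadarajan. Approximating extent measures of points. *Journal of the ACM*, 51:606–635, 2004.

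[2] S. Arya and D. M. Mount. Optimal volume-sensitive bounds for polytope approximation. arXiv:2303.09586, 2023.

[3] G. Bigi and R. Tomassini. Exact penalty methods with adaptive discretization for nonsmooth semi-infinite optimization. arXiv:2611.03920, 2026.

[4] J. W. Blankenship and J. E. Falk. Infinitely constrained optimization problems. *Journal of Optimization Theory and Applications*, 19:261–281, 1976.

[5] A. Blum, V. Braverman, A. Kumar, H. Lang, and L. F. Yang. Approximate convex hull of data streams. arXiv:1712.04564, 2017.

[6] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10:227–236, 1974.

[7] B. C. Eaves and W. I. Zangwill. Generalized cutting plane algorithms. *SIAM Journal on Control*, 9:529–542, 1971.

[8] S.-C. Fang, C.-J. Lin, and S.-Y. Wu. Relaxations of the cutting plane method for quadratic semi-infinite programming. Manuscript.

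[9] J. E. Kelley. The cutting-plane method for solving convex programs. *Journal of the SIAM*, 8:703–712, 1960.

[10] K. C. Kiwiel. Proximal level bundle methods for convex nondifferentiable optimization, saddle-point problems and variational inequalities. *Mathematical Programming*, 69:89–109, 1995.

[11] P. J. Laurent and C. Carasso. An algorithm of successive minimization in convex programming. *RAIRO Analyse numérique*, 12:377–400, 1978.

[12] T. Okuno, S. Hayashi, and M. Fukushima. A regularized explicit exchange method for semi-infinite programs with an infinite number of conic constraints. *SIAM Journal on Optimization*, 22:1009–1028, 2012.

[13] A. Oustry and M. Cerulli. Convex semi-infinite programming algorithms with inexact separation oracles. *Optimization Letters*, 19:437–462, 2025.

[14] J. Schmid and M. Poursanidis. Approximate solutions of convex semi-infinite optimization problems in finitely many iterations. arXiv:2105.08417, 2021.

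[15] D. M. Topkis. Cutting-plane methods without nested constraint sets. *Operations Research*, 18:404–413, 1970.

[16] P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 73:291–341, 1996.

[17] S.-Y. Wu, S.-C. Fang, and C.-J. Lin. Relaxed cutting plane method for solving linear semi-infinite programming problems. *Journal of Optimization Theory and Applications*, 99(3), 1998.

[18] L. Zhang, S.-Y. Wu, and M. A. López. A new exchange method for convex semi-infinite programming. *SIAM Journal on Optimization*, 20:2959–2977, 2010.
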